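# Moving the edge: The optimal phase transition for convex recovery of gradient-sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of measurements that total variation (TV) minimization needs depends strongly on the jump pattern of the signal. For some signals of length $n$ with $s$ jumps, it is of order $\sqrt{sn}$. We determine how far this phase transition can be moved by replacing TV with another convex function, chosen independently of the measurement matrix. As $s\to\infty$ and $n/s\to\infty$, the optimal worst-case threshold for recovering a fixed signal from Gaussian measurements is $(1+o(1))\,s\log(n/s)$. No convex function does better, and explicit norms with polynomial-size conic descriptions approach this value. The threshold is half of that for $s$-sparse vectors. In the same regime, these norms give the exact first-order minimax risk for Gaussian denoising. We also give one linear program that stably recovers all signals with $s$ jumps at once from $O(s\log(en/s))$ Gaussian measurements.

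## I. Introduction

Compressed sensing seeks a structured signal $x\in\mathbb R^n$ from measurements $y=Ax\in\mathbb R^m$ with $m\ll n$. The usual decoder is

$$\mathsf P_f:\quad \min_z f(z)\quad\text{s.t.}\quad Az=y,$$

where the convex function $f$ promotes the structure. We consider the gradient-sparse signals

$$\Sigma_s=\{x\in\mathbb R^n:\ x_t\ne x_{t+1}\text{ for at most } s \text{ indices } t\},\qquad 1\le s\le n-1.$$

For this class, the customary choice is $\|z\|_{\rm TV}=\sum_t|z_{t+1}-z_t|$.

For Gaussian $A$, the problem $\mathsf P_f$ passes from failure to success when $m$ crosses the statistical dimension $\delta(\mathcal D(f,x))$ of the descent cone [2]. Daei, Haddadi and Amini [1] stressed that, for TV, this number is not explained by $s$. In their estimate, consecutive jumps of opposite signs are especially expensive. This raises the question of whether such signals are hard for TV only, or for every convex method. The relevant quantity is

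$$\delta^*(n,s)=\inf_{f:\mathbb R^n\to\mathbb R\ \text{convex}}\ \ \sup_{x\in\Sigma_s}\ \delta(\mathcal D(f,x)).$$

### A. Prior Works

Cai and Xu [3] show that TV needs order $\sqrt{sn}$ measurements for some elements of $\Sigma_s$. Zhang et al. [4] relate its threshold to the risk of TV denoising. Genzel, März and Seidel [5] prove that $O(s\log^2n)$ measurements suffice when the jumps are well separated.

Basis pursuit in the Haar basis handles every pattern with $O(s\log^2n)$ measurements, since $x$ has $O(s\log n)$ nonzero Haar coefficients. Nonconvex iterations reach the order $s\log(en/s)$ [6], [7].

Traonmilin, Gribonval and Vaiter [8] ask for the best convex regularizer of a given model. They propose the worst-case statistical dimension as one criterion, and they solve the sparse and low-rank cases for criteria based on restricted isometry. Celentano and Montanari [9] prove barriers for convex penalties when $m$ is proportional to $n$.

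In denoising, the minimax risk on $\Sigma_s$ has order $s\log(en/s)$ for $s\ge2$ [10]. TV comes close to this order under a condition on the plateau lengths [11], but not in general [12].

### B. Contribution

We prove that $\delta^*(n,s)=(1+o(1))\,s\log(n/s)$ as $s\to\infty$ and $n/s\to\infty$. The upper bound comes from an explicit norm and holds for every arrangement of positions, signs and amplitudes.

For $s$-sparse vectors, the corresponding threshold is $2s\log(n/s)$: the $\ell_1$ norm attains it [13], and Appendix B shows that it cannot be lowered. Both models consist of about $\binom ns$ subspaces of dimension about $s$. Thus no argument that uses only the number and the dimension of the subspaces can give our constant.

We also give a simpler norm, independent of $s$, which attains the optimal order uniformly and stably.

### C. Outline of the paper

Section II collects tools from convex geometry. Section III states the main results, and Section IV derives their consequences. Section V concludes the paper. The main proofs are in the appendices.

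### D. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. For an interval $I$ of integers, $1_I$ is its indicator and $u(I)=\sum_{t\in I}u_t$.

## II. Convex Geometry

### A. Statistical Dimension

The descent cone of $f$ at $x$ is $\mathcal D(f,x)=\bigcup_{t>0}\{z:f(x+tz)\le f(x)\}$. The statistical dimension of a convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$, where $\Pi_{\mathcal C}$ is the projection onto its closure. By polarity,

$$\delta(\mathcal D(f,x))\le\mathbb E\,\mathrm{dist}^2(g,\partial f(x)).\tag{1}$$

If $f(x)=\max_{u\in K}\langle x,u\rangle$ for a compact convex set $K$, then $\partial f(x)$ is the set of maximizers. We use two further facts.

**Fact 1** [2]. The cone $\{t_1\ge\dots\ge t_N\ge0\}$ has statistical dimension $\frac12\sum_{l\le N}1/l$.

**Fact 2** (from Talagrand's transport inequality [14]). For every closed set $G$, we have $\mathbb E\,\mathrm{dist}^2(g,G)\le2\log(1/\mathbb P(g\in G))$.

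### B. Linear Inverse Problems and Sample Complexity

The signal $x$ is the unique solution of $\mathsf P_f$ exactly when $\mathrm{null}(A)\cap\mathcal D(f,x)=\{0\}$.

**Fact 3** [2, Theorems 6.1 and 7.1]. Let $\mathrm{null}(A)$ be Haar distributed with codimension $m$, and let $\mathcal C$ be a closed convex cone. Put $\Delta=|m-\delta(\mathcal C)|$. With probability at least $1-4\exp(-\Delta^2/(8\delta(\mathcal C)+8\Delta))$, the intersection $\mathrm{null}(A)\cap\mathcal C$ is trivial if $m>\delta(\mathcal C)$, and nontrivial if $m<\delta(\mathcal C)$.

**Fact 4** (Gordon; see [15]). Let $A$ have i.i.d. $N(0,1)$ entries, and let $\mathcal H$ be a set of unit vectors. With probability at least $1-e^{-\tau^2/2}$,

$$\inf_{h\in\mathcal H}\|Ah\|\ge\sqrt{m-1}-\mathbb E\sup_{h\in\mathcal H}\langle g,h\rangle-\tau .$$

## III. Main result

We define the regularizer through its dual ball. Fix $0<\epsilon\le1/10$ and a sufficiently large integer $b=b(\epsilon)$. Put

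$$\lambda=\log b,\qquad \alpha_0=\epsilon\lambda,\qquad\alpha_1=2\epsilon\lambda,\qquad\alpha_2=(2+4\epsilon)\lambda,$$

$$\phi(t)=4\log\big(1+e^{(t-\alpha_2)/4}\big),\qquad\chi(t)=\phi(\max\{t,\alpha_1\}).$$

A *node* is an interval $v$ whose length is a power of $b$. Let $H_v$ be the space of vectors on $v$ with zero sum. A node of length one is a *leaf*. Any other node splits into $b$ equal *children* $v_1,\dots,v_b$, and each $u\in H_v$ has the orthogonal decomposition

$$u=\sum_{j=1}^b\Big(\zeta_j\frac{1_{v_j}}{\sqrt{|v_j|}}+u_j\Big),\qquad\sum_j\zeta_j=0,\qquad u_j\in H_{v_j}.$$

**Definition 1** (Score of a node). Let

$$U_k=\zeta_1+\dots+\zeta_k,\qquad\sigma_k^2=k(b-k)/b,\qquad z_k=U_k/\sigma_k,$$

with $z_0=z_b=0$. Let $P_j$ project $\mathbb R^b$ onto the vectors that are constant on $\{1,\dots,j-1\}$ and on $\{j+1,\dots,b\}$. Put

$$q_j=\max\{z_{j-1}^2,z_j^2\},\qquad Q_j=\|P_j\zeta\|^2.$$

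Since $z_k^2$ is the energy of the best two-valued fit to $\zeta$ with a break after $k$, we have $Q_j\ge q_j$.

The score of a leaf is zero. For any other node, write $a_j=a_{v_j}(u_j)$ and define

$$T_j=q_j+\chi(Q_j-q_j+a_j),$$

$$a_v(u)=\max\Big\{0,\ \ \max_jT_j-\alpha_0,\ \ \|\zeta\|^2+\sum_ja_j-b^2\Big\}.\tag{2}$$

**Definition 2** (Tree norm). Let $D\ge1$ be the least integer with $b^D\ge n/s$. For a shift $\omega\in\{0,\dots,b^D-1\}$, the *roots* are the intervals $\omega+lb^D+\{1,\dots,b^D\}$, $l\in\mathbb Z$, that meet $\{1,\dots,n\}$.

Let $K_\omega$ be the set of vectors $u$ on the union of the roots such that, on every root $v$, $|u(v)|\le\sqrt{|v|}$ and the zero-sum part of $u$ has score zero. Extend $x$ by zeros and set

$$f_{n,s,\epsilon}(x)=\frac{1}{b^D\sqrt{1-\epsilon}}\sum_\omega\ \max_{u\in K_\omega}\langle x,u\rangle .$$

**Theorem 1.**

(a) *The function $f=f_{n,s,\epsilon}$ is a norm. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that every $x\in\Sigma_s$ satisfies*

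$$\delta(\mathcal D(f,x))\le\mathbb E\,\mathrm{dist}^2(g,\partial f(x))\le(s+2)\Big[(1+13\epsilon)\log\frac ns+C_\epsilon\Big].$$

(b) *If $s\to\infty$ and $n/s\to\infty$, then $\delta^*(n,s)\ge(1-o(1))\,s\log(n/s)$.*

*Consequently, in this regime,*

$$\delta^*(n,s)=(1+o(1))\,s\log(n/s).$$

**Proof sketch.** We approximate Gaussian noise by a subgradient, one node at a time. Branching nodes are few and cost $O_\epsilon(s)$ in total.

At a node whose jumps all lie in one child, that child can use a score $w$ between about $0$ and $2\lambda$ without being charged to the parent. The noise on its two sides must be moved under a one-sided barrier, which costs about $\lambda-w/2$. The total is about $\lambda+w/2\le2\lambda$, which is affordable if the node has at least two jumps. If it has only one, optimality of the subgradient forces $w$ to be small. Hence each jump pays about $\lambda$ per level, and there are about $\log(n/s)/\lambda$ levels.

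The full proofs are in Appendices A and B.

*Discussion.* The function $\chi$ is the main design choice. Its linear part passes large local deviations to the parent, so a tight cluster of jumps pays for its location only once. This removes the cost of the oscillating patterns singled out in [1]. Its exponential part prevents a step with an adjacent spike from paying separately for both features.

**Remark 1** (Size). The dual ball of $f_{n,s,\epsilon}$ is a scaled Minkowski average of the restrictions of the sets $K_\omega$. By (2), it is described by $O_\epsilon(n^2/s)$ second-order and exponential cone constraints. Our constants $b(\epsilon)$ and $C_\epsilon$ are very large, so Theorem 1 is an asymptotic result and not a practical recipe. The next norm is much simpler.

**Definition 3** (Transport norm). With $I$ ranging over the subintervals of $\{1,\dots,n\}$, let

$$\|x\|_{\rm TR}=\min\Big\{\sum_I\sqrt{|I|}\,|c_I|:\ x=\sum_Ic_I1_I\Big\}.$$

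This is the cost of transporting the upward jumps of the zero-padded signal to its downward jumps, when moving unit mass over distance $\ell$ costs $\sqrt\ell$. Minimizing it under $Az=y$ is a linear program.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A$ have i.i.d. $N(0,1)$ entries, with $m\ge Cs\log(en/s)$. With probability at least $1-e^{-m/32}$, the following holds for all $x\in\mathbb R^n$, $\eta\ge0$ and $y$ with $\|Ax-y\|\le\eta$. Every minimizer $\hat x$ of $\|z\|_{\rm TR}$ subject to $\|Az-y\|\le\eta$ satisfies*

$$\|\hat x-x\|\le\frac2{\sqrt s}\min_{x'\in\Sigma_s}\|x-x'\|_{\rm TR}+\frac{4\eta}{\sqrt m}.$$

The proof is in Appendix C.

**Remark 2** (Images and graphs). List the vertices of a connected graph in depth-first order. A signal that changes across $s$ edges then has at most $2s$ jumps [16]. Thus, for $2s<n$, Theorem 2 gives exact recovery of all such signals from $O(s\log(en/s))$ Gaussian measurements. This includes images in every dimension.

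**Remark 3** (Prior work). Our constructions use several known ideas: scale-calibrated tests [17], complexity penalties [18], tree-structured norms [19], and averaging over shifts [20]. The transport norm is an atomic norm in the sense of [15], and Kantorovich–Rubinstein norms with concave costs were studied as regularizers in [21]. We are not aware of earlier sampling guarantees for $\|\cdot\|_{\rm TR}$, or of an earlier determination of $\delta^*(n,s)$.

## IV. Consequences

**Corollary 1** (Phase transition). *Let $s\to\infty$ and $n/s\to\infty$, fix $0<\gamma<1$, and let $\mathrm{null}(A)$ be Haar distributed.*

- *If $m\ge(1+\gamma)s\log(n/s)$, then $\mathsf P_f$ with $f=f_{n,s,\gamma/26}$ recovers any fixed $x\in\Sigma_s$ with probability tending to one.*
- *If $m\le(1-\gamma)s\log(n/s)$, then every convex $f$ chosen independently of $A$ has an $x\in\Sigma_s$ at which $\mathsf P_f$ fails with probability tending to one.*

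*Proof.* Apply Fact 3 to the closure of the descent cone in the first case, and to the polyhedral cone of Appendix B in the second. ∎

**Corollary 2** (Denoising). *Let $y=x+\sigma g$ with known $\sigma$, and let $\hat x$ minimize $\frac12\|y-z\|^2+\sigma f_{n,s,\epsilon}(z)$. For every $x\in\mathbb R^n$,*

$$\mathbb E\|\hat x-x\|^2\le\min_{x'\in\Sigma_s}\|x-x'\|^2+\sigma^2(s+2)\Big[(1+13\epsilon)\log\frac ns+C_\epsilon\Big].$$

*As $s\to\infty$ and $n/s\to\infty$, the minimax risk on $\Sigma_s$ over all estimators is $(1+o(1))\,\sigma^2s\log(n/s)$.*

*Proof.* We follow the standard argument of [22], [23]. Let $u\in\partial f(x')$. Monotonicity of $\partial f$ gives $\langle y-\hat x-\sigma u,\hat x-x'\rangle\ge0$. Hence

$$\|\hat x-x\|^2-\|x'-x\|^2\le2\sigma\langle g-u,\hat x-x'\rangle-\|\hat x-x'\|^2\le\sigma^2\|g-u\|^2 .$$

Now apply Theorem 1(a).

For the lower bound, $\Sigma_s$ contains all $k$-sparse vectors with $k=\lfloor s/2\rfloor$. Their minimax risk is $(2+o(1))\sigma^2k\log(n/k)$ when $k/n\to0$ (see [24]). ∎

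## V. Conclusion

The $\sqrt{sn}$ barrier for gradient-sparse signals belongs to TV and not to convexity. When $s$ and $n/s$ are large, the best convex threshold for a fixed signal is $s\log(n/s)$ to first order. The sharp constant for recovering all signals simultaneously remains open.

## Appendix A: Proof of Theorem 1(a)

Throughout, $b$ is sufficiently large in terms of $\epsilon$, and the constants in $O(\cdot)$ depend only on $\epsilon$. The *noise* $\xi$ on a Euclidean space is centered Gaussian with covariance $(1-\epsilon)I$. By Fact 2, $\mathbb E\,\mathrm{dist}^2(\xi,G)\le2$ whenever $\mathbb P(\xi\in G)\ge1/2$.

The function $\phi$ is convex with $0<\phi'<1$, and

$$(t-\alpha_2)_+\le\phi(t)\le4e^{(t-\alpha_2)/4},\qquad e^{(t-\alpha_2)/4}\le\phi(t)\le3\ \ \text{for }t\le\alpha_2.\tag{3}$$

In particular, (2) gives

$$Q_j+a_j\le T_j+\alpha_2\le a_v+3\lambda.\tag{4}$$

### 1) The score of noise

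**Lemma 1.** *The score $a_v$ is convex and even, has compact sublevel sets, and is nondecreasing in each $a_j$. Moreover, $\mathbb P(a_v(\xi)=0)\ge1/2$ and $\mathbb Ee^{a_v(\xi)/2}\le3/2$.*

*Proof.* We use induction on $|v|$. The map $(q,e)\mapsto q+\chi(e-q)$ is convex and nondecreasing in both variables. Evaluating it at $(q_j,Q_j+a_j)$ gives convexity and monotonicity. The last term of (2) gives compactness.

For noise, $(z_k)$ has the law of $(W(t_k)/\sqrt{t_k})$, where $t_k=k/(b-k)$ and $W$ is a Brownian motion of variance $1-\epsilon$. Cover $[1/b,b]$ by $O(\lambda)$ dyadic intervals and apply the Brownian maximal inequality on each. For $Z=\max_k|z_k|$, this gives

$$\mathbb P(Z>t)\le O(\lambda)\,e^{-t^2/4}.\tag{5}$$

Hence $\mathbb EZ=O(\sqrt{\log\lambda})$. Gaussian concentration gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2(1-\epsilon))}$. Since

$$Z^2\le(1+\epsilon)(Z-\mathbb EZ)_+^2+(1+1/\epsilon)(\mathbb EZ)^2,$$

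we obtain $\mathbb Ee^{Z^2/2}\le\lambda^{O(1)}$.

Next, $e^{\chi(t)/2}\le4+2e^{(t-\alpha_2)/2}$ and $e^{-\alpha_2/2}\le1/b$. Therefore

$$\max_je^{T_j/2}\le4e^{Z^2/2}+\frac2b\sum_je^{(Q_j+a_j)/2}.$$

Here $Q_j$ is independent of $a_j$ and has at most two degrees of freedom, so $\mathbb Ee^{Q_j/2}\le1/\epsilon$. Let $Y$ be the larger of the last two terms of (2). Then

$$\mathbb Ee^{Y/2}\le b^{-\epsilon/2}\big(\lambda^{O(1)}+3/\epsilon\big)+e^{-b^2/2}\big(3/(2\sqrt\epsilon)\big)^b\le\tfrac12 .$$

Since $a_v=Y_+$, both probabilistic claims follow. ∎

The lemma implies that $a_v(0)=0$ and that each $K_\omega$ is a symmetric convex body. Thus $f_{n,s,\epsilon}$ is a norm.

### 2) Noise beside a jump

Let

$$\Delta_j=Q_j-z_j^2=\frac{j-1}j\Big(\zeta_j-\frac{U_{j-1}}{j-1}\Big)^2,\qquad\Delta_1=0.$$

The numbers $\Delta_1,\dots,\Delta_p$ are the squares of orthonormal coordinates for the zero-sum part of $(\zeta_1,\dots,\zeta_p)$. Also,

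$$T_j\le q_j+\chi(\Delta_j+a_j).\tag{6}$$

**Lemma 2.** *Let $1\le p\le b-1$, $R\ge\sqrt{\alpha_0/2}$ and $\alpha_1\le w\le\alpha_2$. Fix a value of $U_p$ with $|z_p|\le R$. Let $H$ be the space of zero-sum vectors on $v_1\cup\dots\cup v_p$, with noise $\xi$.*

*There is a random vector $\tilde\xi\in H$ with the following properties. If $u$ equals $\tilde\xi$ on these children plus the constant prescribed by $U_p$, then*

$$T_j\le R^2+\phi(w),\qquad\Delta_j+a_j\le3\lambda\qquad(j\le p).$$

*Moreover,*

$$\mathbb E\|\tilde\xi-\xi\|^2\le\frac{\alpha_2-w}4+\frac12\log\frac{bR^2}{\sigma_p^2}+O(\lambda^{3/4}).\tag{7}$$

*Proof.* By symmetry, assume $z_p\ge0$. Put $\rho=\lambda^{1/4}$, so that $\rho=o(R)$. For a vector in $H$, let $B_r$ be the sum of its first $p-r$ coordinates $\zeta_j$. Then $B_0=B_p=0$.

*Projection.* Let $G\subset H$ be the closed convex set defined by

$$|B_r|\le\rho\sqrt{r(p-r)/p},\qquad|B_r-B_{r'}|\le3\sqrt{\lambda|r-r'|},$$

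$$\Delta_j+a_j\le2\log(p+1-j)+\epsilon\lambda,$$

for all $r,r',j$. Noise violates the first family with probability $o(1)$, by the argument for (5). It violates the second with probability $o(1)$, by a union bound. By Lemma 1 and Markov's inequality, it violates the third with probability at most $O(b^{-\epsilon/2})\sum_{r\le p}1/r=o(1)$.

Project $\xi$ onto $G$, at expected squared cost at most $2$. From now on, $B$ refers to this projection.

*Correction.* Put $p'=\lfloor p/2\rfloor$ and

$$r_0=\Big\lceil\frac{\phi(w)^2\sigma_p^2}{162\,\lambda R^2}\Big\rceil\in[1,b].$$

Let $M$ be the least nondecreasing concave function on $[0,p']$ with $M_0=0$ that dominates $B$ at the multiples of $r_0$. Then

$$0\le M_r\le\rho\sqrt r,\qquad B_r\le M_r+3\sqrt{\lambda(r_0-1)}\qquad(r\le p').$$

Set $c_r=M_r+\sqrt r/\lambda$ for $r\le p'$, and continue $c$ linearly to $c_p=0$. Obtain $\tilde\xi$ by replacing $B$ with $B-c$, leaving the components $u_j$ unchanged. The increments of $c$ are at most $2\rho$ in absolute value, and

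$$|B_r-c_r|\le4\rho\sqrt{r(p-r)/p}.\tag{8}$$

*Cost.* The norm of the increments of $M$ equals the norm of the projection of

$$\big((B_{lr_0}-B_{(l-1)r_0})/\sqrt{r_0}\big)_{l\le p'/r_0}$$

onto the cone in Fact 1. This vector is within $O(1)$, in root mean square, of a vector with independent $N(0,1-\epsilon)$ entries. Projections are nonexpansive, so the increments of $M$ have root mean square norm at most $\sqrt{\frac12\log(b/r_0)}+O(1)$.

The term $\sqrt r/\lambda$ adds at most $1$ to this norm, and the linear part of $c$ adds at most $2\rho$. Thus

$$\mathbb E\|\tilde\xi-\xi\|^2\le\tfrac12\log(b/r_0)+O(\lambda^{3/4}).$$

The definition of $r_0$ and (3) now give (7).

*Feasibility.* The correction changes $\sqrt{\Delta_j}$ by at most $4\rho$, so it increases $\Delta_j$ by $O(\lambda^{3/4})$. After the correction,

$$\Delta_j+a_j\le2\log(p+1-j)+\alpha_1\le3\lambda.\tag{9}$$

By (6), it remains to prove

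$$z_k^2+\chi(\Delta_j+a_j)\le R^2+\phi(w)\qquad\text{for }j\le p,\ k\in\{j-1,j\}.$$

Put $r=p-k$. If $r=0$, then $j=p$. In this case the inequality follows from $z_p^2\le R^2$ and $\chi(\Delta_p+a_p)=\phi(\alpha_1)\le\phi(w)$.

If $r\ge1$, then $p+1-j\le2r$. By (3) and (9),

$$\chi(\Delta_j+a_j)\le6b^{-\epsilon/2}\sqrt{r/b}\le\nu:=\lambda^{-1}\sqrt{r/b}\le1.$$

So it suffices to prove $z_k^2\le R^2+\phi(w)-\nu$. This is clear for $k=0$. For $k\ge1$,

$$z_k=\theta z_p+\frac{B_r-c_r}{\sigma_k},\qquad\theta^2=\frac{k(b-p)}{p(b-k)}\le\frac kp .$$

Since $r(p-r)/p=(1-\theta^2)\sigma_k^2$, the second term is at most $4\rho$ in absolute value, by (8).

If $r>p/2$, then $|z_k|\le R/\sqrt2+4\rho$, which is enough.

If $r\le p/2$, then $\sigma_p^2/2\le\sigma_k^2\le b$. Hence

$$-4\rho\le z_k\le R+\tau-\nu,\qquad\tau=\frac{3\sqrt{2\lambda(r_0-1)}}{\sigma_p}\le\frac{\phi(w)}{3R}.$$

It follows that $z_k^2\le(R+\tau)^2-\nu\le R^2+\phi(w)-\nu$. ∎

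### 3) A node with one jump

Fix the zero-padded signal $x$. Call $t$ a *mark* if $x_t\ne x_{t+1}$. There are at most $s+2$ marks. A node is *marked* if it contains a mark.

For $h\ge0$, let $F_v(h)$ be the set of maximizers of $\langle x,u\rangle$ over $\{u\in H_v:a_v(u)\le h\}$. Put

$$\Lambda_i=\log\frac b{\min\{i,b+1-i\}}.$$

The average of $\Lambda_i$ over $1\le i\le b$ is at most $2$. For $k\in\{i-1,i\}$ with $0<k<b$, we have $\log(b/\sigma_k^2)\le\Lambda_i+\log4$.

Suppose that $v_i$ is the only marked child of $v$. For $u^*\in F_v(h)$, define

$$q=q_i,\qquad\bar w=\max\{Q_i-q_i+a_i,\ \alpha_1\},\qquad w=\min\{\bar w,\alpha_2\}.$$

Feasibility of $u^*$ gives

$$q+\phi(\bar w)\le h+\alpha_0.\tag{10}$$

**Lemma 3.** *If $v$ contains exactly one mark, then $u^*$ can be chosen so that*

$$w\le4\epsilon\lambda+2\Lambda_i+4\log(1+q)+O(1).$$

*Proof.* We first show that, for every node $v$, every $u\in H_v$ and every initial segment $I$ of $v$,

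$$|u(I)|\le\sqrt{|v|(a_v(u)+\lambda)}.\tag{11}$$

Suppose that $I$ ends in $v_j$. Then $u(I)$ is $\sqrt{|v_j|}$ times a convex combination of $U_{j-1}$ and $U_j$, plus an initial sum of $u_j$. The first part is at most half the right side of (11), because $z_k^2\le a_v+\alpha_0$ and $\sigma_k\le\sqrt b/2$. By induction and (4), the second part is at most $2b^{-1/2}$ times the right side. This proves (11).

If $x$ is constant on $v$, take $u^*=0$. Otherwise, by symmetry and scaling, we may take $x$ to be the indicator of an initial segment ending in $v_i$. Put

$$\sigma=\max\{\sigma_{i-1},\sigma_i\},\qquad R_0^2=h+\alpha_0-\phi(\alpha_1)\ge h+\alpha_0/2.$$

By (10), $q\le R_0^2$. By (4) and (11),

$$\langle x,u^*\rangle/\sqrt{|v_i|}\le\sigma\sqrt q+\sqrt{h+4\lambda}\le\sigma\sqrt q+O(R_0).$$

We compare $u^*$ with the following vector. Take all $u_j=0$. Take $\zeta$ two-valued, with its break after the index $k\in\{i-1,i\}$ for which $\sigma_k=\sigma$, and with $z_k=\|\zeta\|=R_0$. This vector is feasible, since $T_j\le Q_j+\chi(0)\le h+\alpha_0$. Its objective value is at least $\sqrt{|v_i|}\,(\sigma-1)R_0$.

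Optimality of $u^*$ therefore gives $R_0^2-q\le C_1R_0^2/\sigma$ for some $C_1=C_1(\epsilon)$.

If $\sigma\ge2C_1$, then $R_0^2\le2q$. By (10) and (3),

$$\phi(w)\le\phi(\alpha_1)+R_0^2-q\le(4+2C_1q)/\sigma.$$

If $\sigma<2C_1$, then $\phi(w)\le3\le6C_1/\sigma$. In both cases, (3) yields

$$w\le\alpha_2-2\log\sigma^2+4\log(1+q)+O(1).$$

Since $\alpha_2=2\lambda+4\epsilon\lambda$, the lemma follows. ∎

### 4) Induction over the tree

Put $\beta=1+\epsilon$ and $\Gamma_v(h)=\mathbb E\,\mathrm{dist}^2(\xi,F_v(h))$. We claim that

$$\Gamma_v(h)\le\beta h+C(v),\tag{12}$$

where $C(v)=2$ for an unmarked node. For a marked node, $C(v)$ is the sum of the following charges over the non-leaf nodes of its subtree:

- $2b^2$ for each node with at least two marked children;
- $(1+9\epsilon)\lambda+3\Lambda_i$ for each mark in each node, where $i$ is the index of the child containing that mark.

The claim is trivial for leaves. On an unmarked node, $x$ is constant. Then $F_v(h)\supset\{a_v=0\}$, and Lemma 1 gives (12).

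*At least two marked children.* Take $u^*\in F_v(h)$, with coefficients $\zeta$ and child scores $a_j$. Keep $\zeta$, and replace each $u_j$ by any element of $F_{v_j}(a_j)$. By monotonicity of the score, the result lies in $F_v(h)$. Using the last term of (2),

$$\Gamma_v(h)\le b+\|\zeta\|^2+\sum_j\big(\beta a_j+C(v_j)\big)\le\beta h+2b^2+\sum_{v_j\text{ marked}}C(v_j).$$

*Exactly one marked child $v_i$.* Take $u^*\in F_v(h)$, chosen as in Lemma 3 if $v$ has only one mark. Put $R^2=\max\{q,\alpha_0/2\}$. By (10) and $\phi(w)\le3$,

$$R^2+\phi(w)\le h+\alpha_0.$$

We build a new vector in three steps.

1. Keep $P_i\zeta$.
2. Replace $u_i$ by the point of $F_{v_i}(a_i)$ nearest to the noise on $H_{v_i}$.
3. Apply Lemma 2 to the children on the left of $v_i$, and its mirror image to those on the right. An empty side is skipped.

The test $T_i$ has not increased, and all other tests are at most $h+\alpha_0$. By (4) and Lemma 2, the new vector also satisfies

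$$\|\zeta\|^2+\sum_ja_j\le h+3\lambda+3b\lambda\le h+b^2.$$

It is therefore feasible. Since $x$ is constant on each side of $v_i$, the objective has not decreased. Hence the new vector lies in $F_v(h)$.

The three steps act on orthogonal spaces. The first two cost at most $2+Q_i+\beta a_i+C(v_i)$. By (3), $\bar w\le\phi(\bar w)+w$. Together with (10), this gives

$$Q_i+\beta a_i\le q+\beta\bar w\le\beta(h+\alpha_0)+\beta w-\epsilon q.$$

By (7) and $R^2\le\alpha_0(1+q)$, the third step costs at most

$$\tfrac12(\alpha_2-w)+\Lambda_i+\log(1+q)+O(\lambda^{3/4}).$$

Consequently, $J:=\Gamma_v(h)-\beta h-C(v_i)$ satisfies

$$J\le\beta\alpha_0+\frac{\alpha_2}2+\Big(\frac12+\epsilon\Big)w+\Lambda_i+\log(1+q)-\epsilon q+O(\lambda^{3/4}).$$

Note that $5\log(1+q)-\epsilon q\le O(1)$ for all $q\ge0$.

If $v$ has at least two marks, then $w\le\alpha_2$ gives $J\le2(1+9\epsilon)\lambda+\Lambda_i$. If $v$ has one mark, Lemma 3 gives $J\le(1+9\epsilon)\lambda+3\Lambda_i$. In both cases $J$ is covered by the charges of $v$. This proves (12).

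### 5) Averaging over shifts

For each shift there are at most $s+2$ roots, and at most $s+2$ nodes with two or more marked children. The constant component of each root costs at most $2$.

When $\omega$ is uniform, the child index of a given mark at a given level is uniform on $\{1,\dots,b\}$. Apply (12) with $h=0$ on every root. Averaged over $\omega$, the expected squared distance from the noise to the set of maximizers in $K_\omega$ is at most

$$(s+2)\big[D\big((1+9\epsilon)\lambda+6\big)+2b^2+4\big]\le(s+2)\Big[(1+10\epsilon)\log\frac ns+O(1)\Big].$$

Here we used $D\lambda\le\log(n/s)+\lambda$.

Use the same noise on $\{1,\dots,n\}$ for all shifts, and restrict the nearest maximizers to these coordinates. Their average over $\omega$ lies in $\sqrt{1-\epsilon}\,\partial f(x)$. By convexity, it obeys the same bound. Dividing by $1-\epsilon$ and using (1) completes the proof. ∎

## Appendix B: Proof of Theorem 1(b)

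Let $k=\lfloor s/2\rfloor$, and choose $k$ disjoint blocks of length $N=\lfloor n/k\rfloor$. Let $X\subset\Sigma_s$ consist of the vectors with exactly one entry equal to $1$ in each block and zeros elsewhere.

Given a convex $f$, let $x^*$ maximize it on $X$. Then $\mathcal D(f,x^*)$ contains the polyhedral cone $\mathcal C$ generated by $\mathrm{conv}(X)-x^*$.

Fix an integer $l$. In each block, form $l$ disjoint groups of size $N'=\lfloor(N-1)/l\rfloor$ that avoid the support of $x^*$. Let $z$ have the entry $1/l$ at the largest coordinate of $g$ in each group, and zeros elsewhere. Then $z\in\mathrm{conv}(X)$, and

$$\|z-x^*\|^2=k(1+1/l),\qquad\mathbb E\langle g,z-x^*\rangle=k\,\mathbb E\max_{j\le N'}g_j.$$

Since $\|\Pi_{\mathcal C}g\|\ge\langle g,z-x^*\rangle/\|z-x^*\|$, Jensen's inequality gives

$$\delta(\mathcal C)\ge\frac{k\,(\mathbb E\max_{j\le N'}g_j)^2}{1+1/l}=\frac{(2-o(1))\,k\log(n/k)}{1+1/l}.$$

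This bound does not depend on $f$. Let $l\to\infty$ slowly and use $2k=(1-o(1))s$. ∎

## Appendix C: Proof of Theorem 2

Write $f=\|\cdot\|_{\rm TR}$, $L=\log(en/s)$ and $d_{ij}=\sqrt{|i-j|}$. Constants in this appendix are absolute. A vector lies in the dual ball of $f$ exactly when its partial sums $U_0,\dots,U_n$ are $1$-Lipschitz for the metric $d$.

Fix $x'\in\Sigma_s$. Let $S$ consist of $0$, $n$, and $s$ interior points that include its jumps. The set $S$ cuts $[0,n]$ into $s+1$ *gaps*. Put $r_i=\mathrm{dist}(i,S)$ and $r_{ij}=\max\{r_i,r_j\}$.

Let $U$ be the partial sums of a subgradient at $x'$. Every $1$-Lipschitz function that agrees with $U$ on $S$ also gives a subgradient.

### 1) A subgradient with slack

Let $U^{\rm lin}$ be the linear interpolant of $U|_S$. On a gap of length $\ell$, its slope is at most $\ell^{-1/2}$ in absolute value. Its increments therefore have norm at most $\sqrt{s+1}$. It is $1$-Lipschitz across different gaps as well, because $\sqrt{j-i}\pm(U^{\rm lin}_j-U^{\rm lin}_i)$ is concave on a product of two gaps and nonnegative at the corners.

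Let $U^{\rm mid}$ be the average of the two McShane extensions

$$U_i^+=\min_{p\in S}(U_p+d_{ip}),\qquad U_i^-=\max_{p\in S}(U_p-d_{ip}).$$

The square root satisfies $d_{ip}\le d_{ij}+d_{jp}-\frac12\min\{d_{ij},d_{jp}\}$. Apply this inequality to the minimizer for $U_j^+$ and, with $i$ and $j$ exchanged, to the maximizer for $U_i^-$. This gives

$$|U_i^{\rm mid}-U_j^{\rm mid}|\le d_{ij}-\tfrac14\min\{d_{ij},\sqrt{r_{ij}}\}.$$

The increment of $U^{\rm mid}$ from $i$ to $i+1$ is at most $(1+\min\{r_i,r_{i+1}\})^{-1/2}$ in absolute value. The squared norm of all its increments is thus at most $2\sum_{\rm gaps}(1+\log\ell)\le4sL$.

Set $W=(1-L^{-1/2})U^{\rm lin}+L^{-1/2}U^{\rm mid}$. Its vector of increments $u^0$ satisfies $\|u^0\|\le4\sqrt s$, and

$$|W_i-W_j|\le d_{ij}-\tfrac14\min\{d_{ij},\sqrt{r_{ij}/L}\}.\tag{13}$$

For $|i-j|\ge r_{ij}$, this follows from the slack of $U^{\rm mid}$. Otherwise $i$ and $j$ lie in one gap of length at least $2r_{ij}$, and both functions have slack at least $d_{ij}/4$.

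### 2) Noise that fits into the slack

In each gap, consider the $l$-th block $I$ of length $2^k$ counted from either endpoint, for all $k\ge0$ and $l\ge1$ such that the block fits. Let $G_S$ consist of the vectors $e$ that sum to zero on every gap and satisfy

$$|e(I)|\le2\sqrt{|I|}\min\{\sqrt L,\ l^{1/4}\}$$

on all these blocks.

Šidák's inequality [25] says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Within the subspace of zero gap sums, it gives

$$-\log\mathbb P(g\in G_S)\le2\sum_{\rm blocks}\big(e^{-2L}+e^{-2\sqrt l}\big)=O(sL).$$

This subspace has codimension $s+1$. By Fact 2, $\mathbb E\,\mathrm{dist}^2(g,G_S)=O(sL)$ in $\mathbb R^n$.

Let $E$ be the partial sums of some $e\in G_S$. A subinterval of a gap is a disjoint union of blocks, with at most two of each length. A general interval meets at most two gaps partially. Hence $|E_i-E_j|\le20\sqrt L\,d_{ij}$.

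The interval from $i$ to its nearest point of $S$ is a union of blocks of distinct lengths $2^k$, with $l\le r_i/2^k$. Hence

$$|E_i|\le2r_i^{1/4}\sum_{2^k\le r_i}2^{k/4}\le13\sqrt{r_i}.$$

With $t=104\sqrt L$, these two bounds and (13) give

$$tu^0+G_S\subset t\,\partial f(x').$$

The set $G_S$ depends only on $S$, and there are at most $e^{sL}$ choices of $S$. Each function $\mathrm{dist}(\cdot,G_S)$ is $1$-Lipschitz, so Gaussian concentration yields

$$\mathbb E\sup_{x'\in\Sigma_s}\mathrm{dist}(g,t\,\partial f(x'))\le4t\sqrt s+\mathbb E\max_S\mathrm{dist}(g,G_S)=O(\sqrt{sL}).\tag{14}$$

### 3) Recovery

Let $\mathcal H$ be the set of unit vectors $h$ for which some $x'\in\Sigma_s$ satisfies $\langle u,h\rangle\le\sqrt s$ for all $u\in\partial f(x')$. By (14),

$$\mathbb E\sup_{h\in\mathcal H}\langle g,h\rangle\le t\sqrt s+O(\sqrt{sL})=O(\sqrt{sL}).$$

Apply Fact 4 with $\tau=\sqrt m/4$. If $C$ is large enough, then $\inf_{\mathcal H}\|Ah\|\ge\sqrt m/2$ with probability at least $1-e^{-m/32}$.

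On this event, put $h=\hat x-x$, and take $x'\in\Sigma_s$ and $u\in\partial f(x')$. Since $f(\hat x)\le f(x)$,

$$\langle u,h\rangle\le f(\hat x)-f(x')+f(x-x')\le2f(x-x').$$

Thus either $\|h\|\le2f(x-x')/\sqrt s$, or $h/\|h\|\in\mathcal H$. In the second case, $\|h\|\le2\|Ah\|/\sqrt m\le4\eta/\sqrt m$. ∎
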